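# Removing the Dead Zone from an Explorative Adaptive Observer: Critical Exponents and Selection of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Tyukin, Steur, Nijmeijer and van Leeuwen searches for $p$ nonlinear parameters along a quasi-periodic trajectory until the output error enters a dead zone. We determine what it does when the dead zone is small or absent. We assume a passive error model, a uniformly exciting linear regressor, a small search gain, analytic dependence on the parameters, and noise-free almost periodic signals. Let the search speed be of the order of the $q$-th power of the error, and let the indistinguishable parameters have codimension at least two. Without a dead zone the estimates then fail to converge for almost every initial phase. They converge outside a set of times of density zero exactly when $q$ reaches the real log canonical threshold of the steady output error. For almost all search frequencies and phases we find the exponent of the time spent far from the indistinguishable set, and the exponent of the search time with a small dead zone. We also identify the parts of that set which the observer prefers. A vanishing dead zone and an absent one can select different parameters.

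## 1 Introduction

We consider the adaptive observer introduced in [1] for systems in which parameters $\theta$ enter linearly and parameters $\lambda\in\mathbb R^p$ enter nonlinearly. A conventional observer estimates the state and $\theta$. The estimate of $\lambda$ follows a dense Lissajous curve at a speed set by the output error, and it rests while that error is below a threshold $\varepsilon$. The analysis belongs to the non-uniform small-gain theory of [2], [3].

The convergence theorem of [1] needs $\varepsilon>0$ even without noise, although the last simulation there, with $p=1$, converges at $\varepsilon=0$. The theorem gives no search time, and it does not say which of several indistinguishable parameters is returned. This raises a question. *What does the observer compute as $\varepsilon\to0$, and what does it compute at $\varepsilon=0$?*

Later designs rely on monotonicity [4] or on banks of observers [5], and do not address this question. The closest results concern linear flows on tori that are slowed down at isolated points. For such flows it is classical that time averages concentrate at the stopping points when the reciprocal speed is not integrable [6], [7]. Finer results are known for two stopping points on the two-torus [8], for ergodic sums with power singularities on the circle [9], [10], and for hitting times of targets that shrink by dilation [11]. More general analytic singularities appear among the open questions of [10] (Questions 5, 19 and 20, which mainly concern limit laws). Moreover, the observer is not a time change of a linear flow: its speed comes from a filter with memory whose output keeps crossing zero.

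We first show that, at a fixed small gain, the observer is comparable to such a time change. The speed of the latter is a power of the steady root-mean-square output error $F$. For analytic models with almost periodic signals this needs no nonlinear excitation condition. We then compute the almost sure exponents of the flow for an arbitrary analytic stopping set of codimension at least two. They are all read from the domain of convergence of
$$\int F^{-s}\,\bigl(1+\|\nabla F\|/F\bigr)^{b}.$$
At $b=0$ this is the zeta function that governs Bayesian learning in singular models [12]. The second variable accounts for the time that a straight trajectory needs to cross a thin set. To our knowledge, the resulting formulas and selection rules are new for slowed linear flows as well as for the observer.

Sections 2 and 3 give the notation and the problem. The main theorem is stated in Section 4 and proved in Section 5. Section 6 treats non-analytic models and noise, Section 7 gives examples, and Section 8 concludes. Auxiliary proofs are collected in the Appendix.

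## 2 Notation

- $\mathbb T^p=\mathbb R^p/2\pi\mathbb Z^p$, and $\mathrm{vol}$ is its normalized Lebesgue measure. For $J\subset\mathbb R$, $|J|$ is Lebesgue measure.
- $|v|_\varepsilon=\max\{|v|-\varepsilon,0\}$, and $1_G$ is the indicator of $G$.
- $c$ and $C$ are positive constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.
- $AP$ is the Banach space of Bohr almost periodic complex vector functions on $\mathbb R$, with the supremum norm.
- $\omega\in\mathbb R^p$ is *rationally independent* if $l\cdot\omega\ne0$ for all $l\in\mathbb Z^p\setminus\{0\}$. Every half-line in such a direction is equidistributed in $\mathbb T^p$.

## 3 Preliminaries and problem formulation

### 3.1 The observer

The plant is
$$\dot x=\mathbf Ax+\mathbf B\varphi^T(t,\lambda,y)\theta+g(t,\lambda,y,u(t)),\qquad y=\mathbf C^Tx,\qquad t\ge0. \tag{1}$$
Here $x\in\mathbb R^n$, $\theta\in\mathbb R^m$, and $\lambda$ lies in a box $\Omega=\prod_{j=1}^p[\lambda_j^-,\lambda_j^+]$ with nonempty interior. The matrix $\mathbf A$ has an arbitrary first column, ones on the superdiagonal and zeros elsewhere. Also $\mathbf B=(1,b_1,\dots,b_{n-1})^T$ and $\mathbf C=(1,0,\dots,0)^T$. We fix a solution of (1) and write $\varphi(t,\lambda')$, $g(t,\lambda')$ for the two functions evaluated along its $y(t)$ and $u(t)$.

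With $\tilde y=\mathbf C^T\hat x-y$, the observer of [1] is
$$\dot{\hat x}=\mathbf A\hat x+\boldsymbol\ell\tilde y+\mathbf B\varphi^T(t,\hat\lambda)\hat\theta+g(t,\hat\lambda),\qquad \dot{\hat\theta}=-\gamma_\theta\,\tilde y\,\varphi(t,\hat\lambda), \tag{2}$$
$$\dot h=\gamma\,\sigma(|\tilde y|_\varepsilon),\quad h(0)=0,\qquad \hat\lambda=\beta(\psi_h),\quad \psi_h=\psi_0+h\omega\in\mathbb T^p, \tag{3}$$
where $\beta_j(\psi)=\lambda_j^-+\frac12(\lambda_j^+-\lambda_j^-)(1+\cos\psi^{(j)})$. Equation (3) is the bank of oscillators of [1] in angle variables. The gains $\gamma,\gamma_\theta$ are positive, and $\omega\in(0,1]^p$ is rationally independent. The function $\sigma$ is Lipschitz, and
$$\sigma(v)\asymp\min\{v,1\}^q\quad\text{for some }q\ge1 .$$
The choice $\sigma=\tanh$ used in [1] has $q=1$.

The error $e=(e_1,e_2)=(\hat x-x,\hat\theta-\theta)$ satisfies
$$\dot e=\mathcal A(t,\hat\lambda)e+\mathbf v(t,\hat\lambda),\qquad \tilde y=\mathbf C^Te_1, \tag{4}$$
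where
$$\mathcal A(t,\lambda')=\begin{pmatrix}\mathbf A+\boldsymbol\ell\mathbf C^T&\mathbf B\varphi^T(t,\lambda')\\-\gamma_\theta\varphi(t,\lambda')\mathbf C^T&0\end{pmatrix},$$
$$\mathbf v(t,\lambda')=\begin{pmatrix}\mathbf B(\varphi(t,\lambda')-\varphi(t,\lambda))^T\theta+g(t,\lambda')-g(t,\lambda)\\0\end{pmatrix}.$$

### 3.2 Class of models

**Assumption 3.1.** There is $\mathbf P>0$ with $\mathbf P(\mathbf A+\boldsymbol\ell\mathbf C^T)+(\mathbf A+\boldsymbol\ell\mathbf C^T)^T\mathbf P<0$ and $\mathbf{PB}=\mathbf C$. The functions $\varphi(t,\lambda')$, $g(t,\lambda')$ and their first derivatives are bounded on $[0,\infty)\times\Omega$. For some $T_0,\mu_0>0$,
$$\int_t^{t+T_0}\varphi(s,\lambda')\varphi^T(s,\lambda')\,ds\ge\mu_0I\qquad(t\ge0,\ \lambda'\in\Omega).$$

These conditions come from [1], as does the following consequence.

**Lemma 1** ([1], first lemma of Section 5). *Under Assumption 3.1 there are $D,\rho,M_\lambda>0$ with the following property. For every $C^1$ function $\hat\lambda:[0,\infty)\to\Omega$ with $\|\dot{\hat\lambda}\|\le M_\lambda$, the transition matrix of $\mathcal A(t,\hat\lambda(t))$ satisfies $\|\Phi(t,s)\|\le De^{-\rho(t-s)}$ for $t\ge s\ge0$.*

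Since $\sigma$ is bounded, the lemma applies to (3) for all $\gamma$ below some $\gamma_0>0$.

**Assumption 3.2.** The functions $\varphi(\cdot,\lambda')$ and $g(\cdot,\lambda')$ are restrictions of elements of $AP$. As $AP$-valued maps of $\lambda'$, they extend holomorphically to a complex neighborhood of $\Omega$.

This holds, for example, when $\varphi$ and $g$ are real-analytic functions of $\lambda'$ and of finitely many almost periodic signals. Those signals may include $y$.

Let $\mathcal E$ be the set of pairs $(\lambda',\theta')\in\Omega\times\mathbb R^m$ for which (1) produces the given output from some initial state.

**Lemma 2.** *Let Assumptions 3.1 and 3.2 hold.*

(a) *For $\lambda'\in\Omega$, the equation $\dot e=\mathcal A(t,\lambda')e+\mathbf v(t,\lambda')$ has a unique solution $\bar e(t,\lambda')$ bounded on $\mathbb R$. It is a holomorphic $AP$-valued function of $\lambda'$ near $\Omega$. Put*
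$$w=\mathbf C^T\bar e_1,\qquad F(\lambda')=\Bigl(\lim_{T\to\infty}\frac1T\int_0^Tw(t,\lambda')^2dt\Bigr)^{1/2}.$$
*Then $F$ is Lipschitz and $F^2$ is real-analytic.*

(b) *If $F(\lambda')=0$, then $\bar e_2(\cdot,\lambda')$ is constant. Moreover, $\mathcal E=\{(\lambda',\theta+\bar e_2(0,\lambda')):F(\lambda')=0\}$.*

(c) *There are $L>0$ and $\mu\in(0,1]$ such that, for all $t$ and all $\lambda'\in\Omega$,*
$$|w(t,\lambda')|\le CF(\lambda'),\qquad \frac1L\int_t^{t+L}|w(s,\lambda')|\,ds\ge\mu F(\lambda').$$

The proof is in the Appendix. Part (c) takes the place of the nonlinear excitation hypothesis of [1].

### 3.3 Problem formulation

Let $d(t)=\mathrm{dist}((\hat\lambda(t),\hat\theta(t)),\mathcal E)$.

**Definition 3.** A function $a(t)\ge0$ tends to zero *in density* if $|\{t\le T:a(t)>\delta\}|=o(T)$ for every $\delta>0$.

For $\varepsilon=0$ we ask when $d$ tends to zero, in the ordinary sense or in density. For $\varepsilon\to0$ we ask how long the search takes. In both cases we ask which part of $\mathcal E$ is found.

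## 4 Main result

### 4.1 Definition of the exponents

We regard $F$ as a function on $\mathbb T^p$ by composing it with $\beta$, and we exclude the trivial case $F\equiv0$. Its zero set $\mathcal Z\subset\mathbb T^p$ is a real-analytic set of dimension at most $p-1$. It is nonempty because $F(\lambda)=0$. Put
$$W=1+\frac{\|\nabla F\|}{F},\qquad Z(s,b)=\int_{\mathbb T^p}F^{-s}W^b\,d\mathrm{vol}\qquad(0\le b\le1).$$
Let $\mathcal N(s,b)\subset\mathcal Z$ be the set of points near which $F^{-s}W^b$ is not integrable.

**Definition 4.** The *critical exponent* is $q_*=\sup\{s:Z(s,0)<\infty\}$. When $\dim\mathcal Z\le p-2$ we also set
$$\nu=\sup\{s:Z(s,1)<\infty\},\qquad \alpha=\sup\{a\in[0,1]:Z(aq,1-a)<\infty\},$$
$$\mathcal L_q=\beta\bigl(\mathcal N(\alpha q,1-\alpha)\bigr),\qquad \mathcal L_{\rm dz}=\beta\bigl(\mathcal N(\nu,1)\bigr).$$

The number $q_*$ is the real log canonical threshold of $F$. It is at most $p$, since $F$ is Lipschitz and has a zero. Formula (7) below shows that $q_*$ and $\nu$ are positive rationals, that $\alpha>0$, and that $\alpha<1$ exactly when $q>q_*$. The set $\mathcal L_{\rm dz}$ is nonempty, and so is $\mathcal L_q$ for $q\ge q_*$.

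### 4.2 Asymptotic behavior of the estimates

**Theorem 5.** *Let Assumptions 3.1 and 3.2 hold and let $F\not\equiv0$. There are $\bar\gamma>0$ and $\kappa\ge1$, independent of $\omega$, $\psi_0$ and $\varepsilon$, such that the following holds for $0<\gamma<\bar\gamma$ and all $\hat x(0),\hat\theta(0)$.*

1. *If $\dim\mathcal Z=p-1$ and $\varepsilon=0$, then $(\hat\lambda,\hat\theta)$ converges to a point of $\mathcal E$ for every $\psi_0$.*

*In the remaining statements $\dim\mathcal Z\le p-2$.*

2. *Let $\varepsilon=0$. For almost every $\psi_0$, every point of $\Omega$ is a limit point of $\hat\lambda(t)$. If $q\ge q_*$, then $d\to0$ in density for every $\psi_0$. If $q<q_*$, then for almost every $\psi_0$ the times spent by $\hat\lambda$ in any nonempty open subset of $\Omega$ have positive lower density.*

3. *Let $\varepsilon=0$ and $q\ge q_*$. For almost every $(\omega,\psi_0)$ and every sufficiently small $\delta>0$,*
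$$|\{t\le T:d(t)>\delta\}|=T^{\alpha+o(1)},$$
*and $\mathrm{dist}(\hat\lambda(t),\mathcal L_q)\to0$ in density.*

4. *For almost every $(\omega,\psi_0)$ and all small $\varepsilon>0$, $\hat\lambda(t)$ has a limit $\lambda_\varepsilon$ with $F(\lambda_\varepsilon)\le\kappa\varepsilon$. As $\varepsilon\to0$ with the initial state fixed,*
$$h(\infty)=\varepsilon^{-\nu+o(1)},\qquad |\{t:F(\hat\lambda(t))>\kappa\varepsilon\}|=\varepsilon^{-\nu/\alpha+o(1)},\qquad \mathrm{dist}(\lambda_\varepsilon,\mathcal L_{\rm dz})\to0 .$$

**Remark 6.** The exponent $q_*$ measures the volume of the sets $\{F\le v\}$. By the coarea formula, $\nu$ measures the area of their boundaries. Thus the critical observer without a dead zone prefers minima of $F$ of large volume, while a small dead zone prefers minima of large surface area.

The proof gives the lower bounds $T^{\alpha+o(1)}$ and $\varepsilon^{-\nu+o(1)}$ for *every* rationally independent $\omega$ and almost every $\psi_0$. Tuning the frequencies therefore cannot improve these two exponents. If $\mathcal E$ is a single point and $q\ge q_*$, statement 2 implies that the running means of the estimates converge to it in the ordinary sense.

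## 5 Proof of Theorem 5

The proof has three parts. The first compares the search speed with $F^q$. The second studies $F$ along the half-line $\psi_h$, $h\ge0$. The third combines the two.

*Part 1.* For use in Section 6.2 we allow continuous perturbations in (4):
$$\dot e=\mathcal A(t,\hat\lambda)e+\mathbf v(t,\hat\lambda)+\xi(t),\qquad \tilde y=\mathbf C^Te_1-\xi_0(t),\qquad \|\xi\|,|\xi_0|\le\Delta\le1. \tag{5}$$
Write $f(t)=F(\hat\lambda(t))$ and $\tilde e(t)=e(t)-\bar e(t,\hat\lambda(t))$.

**Lemma 7.** *There are $\bar\gamma>0$ and $\kappa\ge1$ such that, for $0<\gamma<\bar\gamma$, every solution of (3), (5) has a time $t_1\in[0,\infty]$ with the following properties.*

(i) *For $t<t_1$ we have $\|\tilde e\|+f+\Delta\le C_0e^{-\rho t/2}$ and $h\le C_0$.*

(ii) *For $t\ge t_1$ we have $\|\tilde e\|+|\tilde y|\le C(f+\Delta)$ and $\dot h\le C(f+\Delta)^q$.*

(iii) *On any interval $J\subset[t_1,\infty)$ of length $L$, the values of $f+\kappa\Delta$ differ by a factor of at most $2$. If $\max_Jf\ge\kappa(\varepsilon+\Delta)$, then $\int_J\dot h\,dt\ge c\max_Jf^q$.*

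*The constants are independent of $\varepsilon$ and $\Delta$. Only $C_0$ depends on the initial state.*

The proof is in the Appendix. In the rest of this section $\Delta=0$.

*Part 2.* Let $K=F^2$. We use Hironaka's resolution theorem in its simultaneous form ([12, Theorems 2.3 and 2.8], cf. [13]), applied to $K$ and $K^2+\|\nabla K\|^2$. By compactness it gives finitely many analytic maps $\pi:[-1,1]^p\to\mathbb T^p$ whose images cover the torus. Each is one-to-one off the coordinate hyperplanes. The pullbacks of both functions, and $\det\pi'$, are monomials times nonvanishing analytic functions.

Both functions are nonnegative, so their exponents are even. Hence
$$F\circ\pi\asymp\prod_j|\tau_j|^{N_j},\qquad W\circ\pi\asymp\prod_j|\tau_j|^{-M_j},\qquad|\det\pi'|\asymp\prod_j|\tau_j|^{k_j-1}$$
with integer exponents and $k_j\ge1$. Since $1\le W\le C/F$, we have $0\le M_j\le N_j$.

Let $i$ run over the pairs $(\pi,j)$ with $N_j>0$. Denote the corresponding exponents by $N_i,M_i,k_i$, and put $E_i=\pi(\{\tau_j=0\})$. Integration of monomials gives
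$$\mathcal N(s,b)=\bigcup\{E_i:\ sN_i+bM_i\ge k_i\}. \tag{6}$$
In particular, a compact set disjoint from $\mathcal N(s,b)$ stays disjoint from it when $(s,b)$ is changed slightly. Lemma 9 will show that $M_i<k_i$ when $\dim\mathcal Z\le p-2$. Consequently
$$q_*=\min_i\frac{k_i}{N_i},\qquad \nu=\min_i\frac{k_i-M_i}{N_i},\qquad \frac1\alpha=\max\Bigl\{1,\ \max_i\frac{qN_i-M_i}{k_i-M_i}\Bigr\}, \tag{7}$$
and $Z(q_*,0)=\infty$.

The next lemma supplies the length over which $F$ is nearly constant along a line.

**Lemma 8.** *Let $\omega_*$ be rationally independent. There are a neighborhood $\mathcal U$ of $\omega_*$ and $r_0\in(0,1]$ for which*
$$r(\psi)=\min\bigl(\{r_0\}\cup\{|z|:z\in\mathbb C,\ |z|\le r_0,\ K(\psi+z\omega)=0\}\bigr)$$
*has the following properties, uniformly in $\omega\in\mathcal U$.*

(a) *If $|h|\le r(\psi)/2$, then $F(\psi+h\omega)\asymp F(\psi)$ and $\frac12r(\psi)\le r(\psi+h\omega)\le\frac32r(\psi)$. Also $r\to0$ as $F\to0$.*

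(b) *Off $\mathcal Z$ we have $|\omega\cdot\nabla K|/K\le C/r$.*

(c) *For all $\psi$ and $\varrho>0$, $|\{h\in[-1,1]:r(\psi+h\omega)\le\varrho\}|\le C\varrho$.*

(d) *If a compact set $G$ is disjoint from $\mathcal N(s,b)$, then $\int_GF^{-s}r^{-b}\,d\mathrm{vol}<\infty$.*

The proof is in the Appendix. For compact $G\subset\mathbb T^p$ define
$$S_G(H)=\int_0^H(1_GF^{-q})(\psi_h)\,dh,\qquad \mathcal H_G(v)=\inf\{h\ge0:\psi_h\in G,\ F(\psi_h)\le v\}.$$
We omit the subscript when $G=\mathbb T^p$. Equidistribution, applied to the continuous truncations of $F^{-q}$, shows that for every $\psi_0$
$$S(H)/H\to\infty\qquad\text{if }q\ge q_*. \tag{8}$$

**Lemma 9.** *Let $\dim\mathcal Z\le p-2$. Then $M_i<k_i$ for all $i$, and the following holds for almost every $(\omega,\psi_0)$.*

(a) *$S(H)=H^{1/\alpha+o(1)}$ as $H\to\infty$, and $\mathcal H(v)=v^{-\nu+o(1)}$ as $v\to0$.*

(b) *If $q\ge q_*$ and $G$ is disjoint from $\mathcal N(\alpha q,1-\alpha)$, then $S_G(H)=o(S(H))$.*

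(c) *If $G$ is disjoint from $\mathcal N(\nu,1)$, then $\mathcal H_G(v)\ge v^{-s}$ for some $s>\nu$ and all small $v$.*

*Proof.* For every $\omega$ the set $\mathcal Z+\mathbb R\omega$ is null. Thus almost every line avoids $\mathcal Z$.

*Step 1: thin sets.* Fix $i=(\pi,j)$ and write $N,M,k$ for its exponents. Let $\tau^0$ have $j$-th coordinate $0$ and all other coordinates $1/2$. For small $c_1,\delta>0$ put
$$V_\delta=\pi\bigl(\{\delta\le\tau_j\le2\delta,\ |\tau_l-\tfrac12|\le c_1\text{ for }l\ne j\}\bigr).$$
For fixed $c_1$ we have $\mathrm{vol}\,V_\delta\asymp\delta^k$, and $F\asymp\delta^N$ on $V_\delta$.

Suppose $M>0$. Near $\tau^0$ the vector $\tau_j^M(\nabla K/K)\circ\pi$ is an analytic function divided by a power of $\tau_j$. Its norm is bounded above and away from zero. It therefore extends analytically, with a value $\mathbf n\ne0$ at $\tau^0$.

Take a rationally independent $\omega_*$ with $\omega_*\cdot\mathbf n\neq0$. After shrinking $c_1$ and $\mathcal U$, we have $|\omega\cdot\nabla K|/K\ge c\delta^{-M}$ on $V_\delta$ for all $\omega\in\mathcal U$. Lemma 8(b) gives $r\le C\delta^M$ on $V_\delta$. This bound is trivial when $M=0$. By Lemma 8(c),
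$$\int_{-1}^11_{V_\delta}(\psi+h\omega)\,dh\le C\delta^M\qquad(\psi\in\mathbb T^p,\ \omega\in\mathcal U). \tag{9}$$
Integration over $\psi$ yields
$$\delta^{k-M}\le C\,\mathrm{vol}\bigl(\{F\le C\delta^N\}+[-1,1]\omega_*\bigr).$$
As $\delta\to0$, these compact sets decrease to the null set $\mathcal Z+[-1,1]\omega_*$. Hence $k>M$.

*Step 2: the thin sets are visited.* We use the second-moment method of metric Diophantine approximation (cf. [14, Chapter VII]). Let $\psi_0$ be uniformly distributed. Let $\omega$ be independent of it, with a smooth density $\chi$ that is compactly supported in $\mathcal U$ and positive near $\omega_*$. The process $1_{V_\delta}(\psi_h)$ is stationary. Let $R(h)$ be its covariance, and let $Y=\int_0^H1_{V_\delta}(\psi_h)\,dh$. Then $\mathbb EY\asymp H\delta^k$.

By (9), $\int_{-1}^1\max\{R,0\}\,dh\le C\delta^{k+M}$. The Fourier coefficients $a_l$ of $1_{V_\delta}$ satisfy $|a_l|\le C\delta^k$, and $\hat\chi$ decreases rapidly. So for $|h|\ge1$,
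$$|R(h)|=\Bigl|\sum_{l\in\mathbb Z^p\setminus\{0\}}|a_l|^2\hat\chi(hl)\Bigr|\le C\delta^{2k}h^{-2}.$$
Therefore $\mathrm{Var}\,Y\le H\int_{\mathbb R}\max\{R,0\}\,dh\le CH\delta^{k+M}$, and Chebyshev's inequality gives
$$\mathbb P\bigl(Y<\tfrac12\mathbb EY\bigr)\le C\delta^{M-k}/H.$$

Take $H=2^l$ and $\delta^{k-M}=l^22^{-l}$, with $l$ a large integer. By the Borel–Cantelli lemma, almost surely $Y\ge c\delta^M$ for all large $l$. Then $S(2^l)\ge c\delta^{M-qN}$ and $\mathcal H(C\delta^N)\le2^l$. By monotonicity,
$$S(H)\ge H^{(qN-M)/(k-M)+o(1)},\qquad \mathcal H(v)\le v^{-(k-M)/N+o(1)}.$$
Countably many sets $\{\chi>0\}$ cover almost all frequencies, and there are finitely many $i$. Also $S(H)\ge cH$. By (7), $S(H)\ge H^{1/\alpha+o(1)}$ and $\mathcal H(v)\le v^{-\nu+o(1)}$ for almost every $(\omega,\psi_0)$.

*Step 3: the opposite bounds.* Fix any rationally independent $\omega$. If $G$ is disjoint from $\mathcal N(s,b)$, then Lemma 8(d) and Birkhoff's theorem give, for almost every $\psi_0$,
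$$\int_0^H(1_GF^{-s}r^{-b})(\psi_h)\,dh=O(H). \tag{10}$$
Only countably many triples $(G,s,b)$ are needed below, since an open set is exhausted by countably many compact sets.

Let $H\ge1$ and $h\in[0,H]$. One of the two intervals of length $r(\psi_h)/2$ adjacent to $h$ lies in $[0,H]$. Lemma 8(a) thus gives $(rF^{-q})(\psi_h)\le CS(H)$. For $a\in(0,1]$ it follows that $F^{-q}\le CS(H)^{1-a}F^{-aq}r^{a-1}$ at $\psi_h$. By (10),
$$S_G(H)\le CH\,S(H)^{1-a}\qquad\text{if }G\cap\mathcal N(aq,1-a)=\emptyset. \tag{11}$$

Taking $G=\mathbb T^p$ and $a\uparrow\alpha$ completes the estimate of $S$ in (a). For (b) with $q=q_*$, use (11) with $a=1$, together with (8). For (b) with $q>q_*$, (11) holds for some $a\in(\alpha,1)$. Since $H=S(H)^{\alpha+o(1)}$, its right side is $o(S(H))$.

Finally let $s>0$ and let $G$ be disjoint from $\mathcal N(s,1)$. Choose a compact neighborhood $G'$ of $G$ with the same property. Suppose $\psi_h\in G$ and $F(\psi_h)\le v$, with $v$ small. By Lemma 8(a), the segment over $[h,h+r(\psi_h)/2]$ lies in $G'$, and the integral of $F^{-s}r^{-1}$ along it is at least $cv^{-s}$. Then (10) for $G'$ gives $\mathcal H_G(v)+1\ge cv^{-s}$. Taking $G=\mathbb T^p$ and $s\uparrow\nu$ completes (a). In (c), formula (6) allows some $s>\nu$, and a slight decrease of $s$ absorbs the constants. ∎

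*Part 3.* We call the intervals $[t_1+lL,\ t_1+(l+1)L]$, $l=0,1,\dots$, *windows*.

Let $\varepsilon=0$. If $h$ is bounded, then $\hat\lambda$ converges, and Lemma 7 gives $f\to0$ and $\tilde e\to0$. Here we use (i) if $t_1=\infty$, and (iii) and (ii) otherwise. By Lemma 2, the estimates converge to a point of $\mathcal E$.

If $h$ is unbounded, then $t_1<\infty$. Moreover $f>0$ on $[t_1,\infty)$, because a zero of $f$ would persist by (iii) and stop $h$ by (ii). So the half-line $\{\psi_h:h\ge h(t_1)\}$ avoids $\mathcal Z$.

*Statement 1.* The set $\mathcal Z$ contains a piece of an analytic hypersurface. This piece is not everywhere tangent to $\omega$. Otherwise $K$ would vanish on a segment, hence on a dense line, hence identically. A transversal part of the piece sweeps out an open set under the linear flow, so every half-line meets $\mathcal Z$. Therefore $h$ is bounded.

*Statement 2.* For almost every $\psi_0$ the line avoids $\mathcal Z$. Then $h$ is unbounded, and the first claim follows from the density of half-lines.

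It remains to consider unbounded $h$. By Lemma 7,
$$f^{-q}\dot h\le C\quad(t\ge t_1),\qquad \int_Jf^{-q}\dot h\,dt\ge c\quad\text{for every window }J.$$
For large $T$ this gives
$$T\asymp\int_{h(t_1)}^{h(T)}F(\psi_h)^{-q}\,dh. \tag{12}$$

Lemmas 2 and 7(ii) give $d(t)\le C\,\mathrm{dist}(\psi_{h(t)},\mathcal Z)$ for $t\ge t_1$. So $f$ is bounded away from zero where $d>\delta$. By (iii), each window containing such a time increases $h$ by at least a fixed amount. On the other hand, $\dot h$ is bounded, so equidistribution shows that $\hat\lambda$ spends at least $c\,h(T)$ of $[0,T]$ in any given nonempty open subset of $\Omega$. For small $\delta$ and large $T$ we obtain
$$|\{t\le T:d(t)>\delta\}|\asymp h(T). \tag{13}$$
If $q\ge q_*$, then (12) and (8), applied from the phase $\psi_{h(t_1)}$, give $h(T)=o(T)$. If $q<q_*$, then (12) and Birkhoff's theorem give $h(T)\ge cT$ for almost every $\psi_0$. This proves both remaining claims.

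*Statement 3.* By (12) and Lemma 9(a), $h(T)=T^{\alpha+o(1)}$. With (13) this is the first claim.

Let $G$ be compact and disjoint from $\mathcal N(\alpha q,1-\alpha)$, and let $G'$ be a compact neighborhood of $G$ with the same property. By Lemma 7(ii) there is $v>0$ such that, in a window with $\max f\le v$, a phase that meets $G$ stays in $G'$. Each such window contributes at least $c$ to $S_{G'}(h(T))$, which is $o(T)$ by Lemma 9(b) and (12). The windows with $\max f>v$ number $O(h(T))=o(T)$. So the phase spends time $o(T)$ in $G$, which proves the second claim.

*Statement 4.* Fix a line that avoids $\mathcal Z$ and satisfies Lemma 9. The function $F(\psi_h)$ has a positive minimum on $[0,C_0]$. By Lemma 7(i), $t_1$ and $h(t_1)$ are therefore bounded independently of $\varepsilon$.

By (ii) there is $c_2>0$ such that $\dot h=0$ whenever $t\ge t_1$ and $f\le2c_2\varepsilon$. For small $\varepsilon$, then, $h$ cannot reach $\mathcal H(c_2\varepsilon)$, and so it converges. By (iii) the limit satisfies $F(\lambda_\varepsilon)\le\kappa\varepsilon$. Hence
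$$\mathcal H(\kappa\varepsilon)\le h(\infty)\le\mathcal H(c_2\varepsilon),$$
and $h(\infty)=\varepsilon^{-\nu+o(1)}$.

Let $T_\varepsilon=|\{t:f(t)>\kappa\varepsilon\}|$. Every window containing such a time contributes at least $c$ to $S(h(\infty))$. Also $f>\kappa\varepsilon$ until $h$ reaches $\mathcal H(2\kappa\varepsilon)$, and $f^{-q}\dot h\le C$ after $t_1$. Therefore
$$c\,S(\mathcal H(2\kappa\varepsilon))-C\le T_\varepsilon\le C\,S(\mathcal H(c_2\varepsilon))+C,$$
and Lemma 9(a) gives $T_\varepsilon=\varepsilon^{-\nu/\alpha+o(1)}$.

If the final phase lies in a given compact set $G$ disjoint from $\mathcal N(\nu,1)$, then Lemma 9(c) gives $h(\infty)\ge(\kappa\varepsilon)^{-s}$ with $s>\nu$. This is impossible for small $\varepsilon$. ∎

## 6 Discussion and generalization

### 6.1 Removing analyticity and almost periodicity (Assumption 3.2)

The exponent $q=p$ gives convergence in density for every model covered by Theorem 5. It also does so under the nonlinear excitation condition of [1], which we recall.

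Let $\mathbf b=(b_1,\dots,b_{n-1})^T$ and $\mathbf G=(-\mathbf b\ \ I_{n-1})$. Let $\boldsymbol\Lambda$ be the square matrix with first column $-\mathbf b$, ones on the superdiagonal and zeros elsewhere. It is Hurwitz under Assumption 3.1 [1]. With $\tilde g(t,\lambda')=g(t,\lambda')-g(t,\lambda)$, put
$$\eta(t,\lambda',\theta')=\varphi^T(t,\lambda')\theta'-\varphi^T(t,\lambda)\theta+\tilde g_1(t,\lambda')+\Bigl[\int_0^te^{\boldsymbol\Lambda(t-s)}\mathbf G\tilde g(s,\lambda')\,ds\Bigr]_1 .$$
The subscript denotes the first component, and the integral is absent if $n=1$. The condition requires $L_1\ge1$ and a class $\mathcal K_\infty$ function $\beta_0$ such that, for all sufficiently large $t$ and all $(\lambda',\theta')\in\Omega\times\mathbb R^m$,
$$\max_{t\le s\le t+L_1}|\eta(s,\lambda',\theta')|\ge\beta_0\bigl(\mathrm{dist}((\lambda',\theta'),\mathcal E')\bigr). \tag{14}$$
In [1], $\mathcal E'\subset\mathbb R^{p+m}$ is the set of indistinguishable parametrizations.

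**Theorem 10.** *Let Assumption 3.1 and (14) hold, and let $\varepsilon=0$ and $q\ge p$. For all sufficiently small $\gamma>0$ and every initial state, $\mathrm{dist}((\hat\lambda,\hat\theta),\mathcal E')\to0$ in density.*

The proof is in the Appendix. For $p\ge2$, the first example of Section 7 shows that the conclusion can fail for every $q\in[1,p)$.

### 6.2 Measurement noise of unknown size

A dead zone must be chosen from a bound on the noise. With a large exponent, no such bound is needed for accuracy on average.

**Theorem 11.** *Let the hypotheses of Theorem 5 hold, with $0<\gamma<\bar\gamma$, $\varepsilon=0$ and $q>q_*+1$. Let $\varphi$ and $g$ be uniformly Lipschitz in $y$. Suppose that the observer receives $y+\xi_0$ in place of $y$, where $\xi_0$ is continuous and $|\xi_0|\le\Delta$. There are $C,\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$ and every initial state,*
$$\limsup_{T\to\infty}\frac1T\int_0^T\bigl(F(\hat\lambda)+\|\tilde e\|\bigr)\,dt\le C\Delta .$$
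*If $F(\lambda')\ge c\|\lambda'-\lambda\|$ on $\Omega$, the same bound holds for the mean of $\|\hat\lambda-\lambda\|+\|\hat\theta-\theta\|+\|\hat x-x\|$.*

The proof is in the Appendix. Any $q>p+1$ satisfies the condition on $q$.

## 7 Examples

In both examples $n=m=1$, $\varphi=1$, $\boldsymbol\ell=0$ and $\gamma_\theta=1$, and the plant is
$$\dot x=-x+\theta+g(t,\lambda),\qquad y=x.$$
Then $w$ is the steady response of the filter $s/(s^2+s+1)$ to $g(t,\lambda')-g(t,\lambda)$. All zeros of $F$ will be interior points of $\Omega$. Over such points $\beta$ is a local diffeomorphism, so we may compute in the coordinates $\lambda'$.

First let $g=\sum_{j=1}^p\lambda_j\sin jt$, with $p\ge2$ and $\lambda$ interior. Assumptions 3.1 and 3.2 hold, and so does (14) with $\mathcal E'=\{(\lambda,\theta)\}$. The function $F^2$ is a positive definite quadratic form in $\lambda'-\lambda$. So $W\asymp1/F$, and $Z(s,b)$ is finite exactly when $s+b<p$. This gives
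$$q_*=p,\qquad\nu=p-1,\qquad\alpha=\frac{p-1}{\max\{p,q\}-1}.$$
The same values hold whenever the zeros of $F^2$ are interior and nondegenerate. With $\sigma=\tanh$ the search takes time $\varepsilon^{-(p-1)+o(1)}$, and at $\varepsilon=0$ the observer fails even in density. Replacing $\tanh v$ by $\tanh(v^p)$ restores convergence in density and leaves the exponent of the search time unchanged.

Next let $\Omega=[-1,2]\times[-\frac12,\frac12]$ and
$$g=a_1(\lambda)\sin t+a_2(\lambda)\cos t,\qquad a_1=\lambda_1^2(\lambda_1-1),\qquad a_2=\lambda_2^2(\lambda_1+\lambda_2-1).$$
The common zeros of $a_1$ and $a_2$ in $\Omega$ are $\lambda^A=(0,0)$ and $\lambda^B=(1,0)$. Let the true parameter be either one. The filter equals $1$ at frequency $1$, so $F^2=(a_1^2+a_2^2)/2$.

Near $\lambda^A$ we have $2F^2=\lambda_1'^4+\lambda_2'^4+O(\|\lambda'\|^5)$. Thus $F\asymp\|\lambda'\|^2$ and $W\asymp\|\lambda'\|^{-1}$, and $F^{-s}W^b$ is integrable there exactly when $2s+b<2$.

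Near $\lambda^B$ put $\tau=\lambda'-\lambda^B$. Then $F\asymp|\tau_1|+|\tau_2|^3$. We have $W\le C/F$ throughout, and $W\asymp1/F$ where $|\tau_1|\ge|\tau_2|^3$. The integrability condition is $s+b<4/3$. Hence
$$q_*=1,\qquad \nu=\tfrac13,\qquad \alpha=\frac1{\max\{2q-1,\ 3q-3\}}.$$
For small $\gamma$ and almost every $(\omega,\psi_0)$, Theorem 5 gives the following limits.

| Observer | Limit of $\hat\lambda$ |
|---|---|
| $\varepsilon=0$ and $1\le q<2$ | $\lambda^A$, in density |
| $\varepsilon=0$ and $q>2$ | $\lambda^B$, in density |
| $t\to\infty$ and then $\varepsilon\to0$, any $q\ge1$ | $\lambda^B$ |

So for $\sigma=\tanh$, and on the same data, a sufficiently small dead zone leads to one parameter and the absence of a dead zone leads to the other.

## 8 Conclusion

For analytic models with almost periodic signals and a small search gain, the observer of [1] without a dead zone has three regimes. It converges when the indistinguishable set has codimension one. In higher codimension it converges in density if $q\ge q_*$, and for almost every phase it fails to do so if $q<q_*$. In that codimension the integral $Z(s,b)$ determines the generic time exponents and the sets to which the estimates are drawn.

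We have not determined logarithmic factors or limit laws, nor how the observer chooses among several points of $\mathcal L_q$ or $\mathcal L_{\rm dz}$. Large search gains and the filtered version of the observer in [1, Section 6] are not covered.

## A Appendix

**Proof of Lemma 2.** (a) Apply Lemma 1 with $\hat\lambda\equiv\lambda'$. Its estimate extends to all real $t\ge s$, because $\mathcal A(\cdot,\lambda')$ is a uniform limit of arbitrarily distant forward translates of itself. An exponentially stable linear system with almost periodic coefficients and forcing has exactly one solution bounded on $\mathbb R$, and that solution is almost periodic [15, Chapter 7].

So $d/dt-\mathcal A(\cdot,\lambda')$ is an isomorphism from $\{a\in AP:\dot a\in AP\}$ onto $AP$. It depends holomorphically on $\lambda'$, and hence so does its inverse near $\Omega$. This proves the claim on $\bar e$. The mean of a square is a continuous quadratic form on $AP$, so $F^2$ is analytic. The function $F$ is a seminorm of $w$, so it is Lipschitz.

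(b) If $F(\lambda')=0$, then $w(\cdot,\lambda')\equiv0$ by almost periodicity, and $\bar e_2$ is constant. Then $x+\bar e_1$ solves (1) with parameters $(\lambda',\theta+\bar e_2)$ and has output $y$.

Conversely, let $x'$ solve (1) with parameters $(\lambda',\theta')$ and output $y$. Then $(x'-x,\theta'-\theta)$ solves the equation in (a), so its difference from $\bar e$ tends to zero. Almost periodicity gives $w\equiv0$ and $\bar e_2\equiv\theta'-\theta$.

(c) Fix $\lambda_*\in\Omega$ and a small closed complex ball $U$ around it. The ring of holomorphic germs at $\lambda_*$ is Noetherian. So the ideal generated by all the $w(t,\cdot)$ is generated by finitely many of them, say $w(s_1,\cdot),\dots,w(s_l,\cdot)$. Put $w_*=\max_i|w(s_i,\cdot)|$.

Cartan's theorem on division with bounds [16, Section II.D] gives a neighborhood $V$ of $\lambda_*$ and a constant $C_1$ with the following property. Every function $a$ holomorphic near $U$ whose germ lies in the ideal equals $\sum_ia_i\,w(s_i,\cdot)$ on $V$, with $\sum_i|a_i|\le C_1\sup_U|a|$. In particular,
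$$|a|\le C_1\,w_*\sup_U|a|\qquad\text{on }V. \tag{15}$$
This gives $\sup_t|w(t,\cdot)|\le Cw_*$ on $V$.

The family $\{w(\cdot,\lambda'):\lambda'\in U\}$ is compact in $AP$. It is therefore equicontinuous and has relatively dense common almost periods. Hence the set
$$\mathcal P=\Bigl\{s:\ \sup_{t\in\mathbb R,\ \lambda'\in U}|w(t+s,\lambda')-w(t,\lambda')|\le\frac1{2C_1}\Bigr\}$$
has measure at least $c$ in every interval of some fixed length.

For $s\in\mathcal P$, apply (15) to $w(s_i+s,\cdot)-w(s_i,\cdot)$. This gives $\sum_i|w(s_i+s,\cdot)|\ge w_*/2$ on $V$. Integrating in $s$, we find an $L$ such that
$$\int_t^{t+L}|w(s,\lambda')|\,ds\ge c\sup_s|w(s,\lambda')|\qquad(t\in\mathbb R,\ \lambda'\in V).$$
Finitely many sets $V$ cover $\Omega$, so this holds on $\Omega$ with common $L$ and $c$. Averaging in $t$ shows that $F\asymp\sup_s|w(s,\cdot)|$, and (c) follows. ∎

**Proof of Lemma 7.** The argument uses an invariant cone, in the spirit of [2], [3]. Choose $\Gamma\ge\max\{1,D\}$ such that $|w|\le\Gamma F$, $\sigma(v)\le\Gamma v$ and $\|\partial_h\bar e(t,\beta(\psi_h))\|\le\Gamma$ for all $\omega\in(0,1]^p$ and all phases. Then $|\dot f|\le\Gamma\dot h$ almost everywhere. Set
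$$\vartheta=\frac\mu{24},\qquad \kappa=\frac{\max\{1,4\Gamma/\rho\}}{\vartheta},\qquad \bar\gamma=\min\Bigl\{\gamma_0,\ \frac{\rho\vartheta}{24\Gamma^4},\ \frac{\vartheta}{2\Gamma^3L}\Bigr\},\qquad f_\Delta=f+\kappa\Delta .$$

We have $\dot{\tilde e}=\mathcal A\tilde e-\dot h\,\partial_h\bar e+\xi$. By Lemma 1, $\|\tilde e\|\le\zeta$, where
$$\dot\zeta=-\rho\zeta+\Gamma^2\dot h+\Gamma\Delta,\qquad\zeta(0)=\Gamma\|\tilde e(0)\|.$$
Also $|\tilde y-w(t,\hat\lambda)|\le\zeta+\Delta$.

Wherever $\zeta\ge\vartheta f_\Delta$, we have $\Delta\le\zeta$ and $\Gamma\Delta\le\rho\zeta/4$. There $|\tilde y|\le3\Gamma\zeta/\vartheta$ and $\dot h\le3\gamma\Gamma^2\zeta/\vartheta$, so
$$\dot\zeta+\vartheta|\dot f|\le-\tfrac34\rho\zeta+2\Gamma^2\dot h\le-\tfrac12\rho\zeta. \tag{16}$$
Let $t_1=\inf\{t\ge0:\zeta\le\vartheta f_\Delta\}$. Before $t_1$, (16) gives $\zeta\le\zeta(0)e^{-\rho t/2}$, and (i) follows.

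By (16), $\zeta-\vartheta f_\Delta$ cannot increase while it is positive. So $\zeta\le\vartheta f_\Delta$ for all $t\ge t_1$. For these $t$,
$$|\tilde y-w(t,\hat\lambda)|\le2\vartheta f_\Delta,\qquad |\tilde y|\le2\Gamma f_\Delta,\qquad\dot h\le2\gamma\Gamma^2f_\Delta,\qquad|\dot f_\Delta|\le\vartheta f_\Delta/L.$$
This proves (ii) and, since $\vartheta<\ln2$, the first claim of (iii).

Let $t_*$ maximize $f$ on $J$. For $t\in J$ we have $\Gamma|h(t)-h(t_*)|\le4\gamma\Gamma^3Lf_\Delta(t_*)\le2\vartheta f_\Delta(t_*)$. Hence
$$|\tilde y(t)-w(t,\hat\lambda(t_*))|\le6\vartheta f_\Delta(t_*).$$
If $f(t_*)\ge\kappa(\varepsilon+\Delta)$, then $f_\Delta(t_*)\le2f(t_*)$ and $\varepsilon\le\mu f(t_*)/4$. Lemma 2(c) now gives
$$\frac1L\int_J|\tilde y|_\varepsilon\,dt\ge\Bigl(\mu-12\vartheta-\frac\mu4\Bigr)f(t_*)=\frac\mu4f(t_*).$$
On the bounded range of $|\tilde y|$ we have $\sigma(v)\ge cv^q$. Jensen's inequality completes (iii). ∎

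**Proof of Lemma 8.** No function $z\mapsto K(\psi+z\omega_*)$ vanishes identically, because lines in the direction $\omega_*$ are dense. Apply the Weierstrass preparation theorem with $(\psi,\omega)$ as parameters, and use the compactness of the torus. We obtain $\mathcal U$, $r_0$ and $n_0$ such that
$$K(\psi+z\omega)=U(z)P(z)\qquad(|z|\le2r_0,\ \psi\in\mathbb T^p,\ \omega\in\mathcal U).$$
Here $P$ is a monic polynomial of degree at most $n_0$, and $|U|$, $1/|U|$, $|U'|$ are uniformly bounded.

Let $\psi\notin\mathcal Z$ and $r=r(\psi)$. All roots of $P$ have modulus at least $r$, so
$$Q(x):=\frac{P(rx)}{P(0)}=\prod_{l=1}^{n_0}(1-a_lx),\qquad|a_l|\le1.$$
Thus $|Q|\asymp1$ on $[-\frac12,\frac12]$, $|Q'(0)|\le n_0$, and $K(\psi)\ge cr^{n_0}$. Also $r(\psi+h\omega)$ is $1$-Lipschitz in $h$. This proves (a) and (b).

The number of complex zeros within distance $r_0$ of $[-1,1]$ is uniformly bounded. This proves (c) for $\varrho<r_0$, and (c) is trivial otherwise.

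For (d), suppose first that $r<r_0$. Then $\max_l|a_l|=1$, so $Q$ is not constant. On the compact set of such tuples $(a_l)$, the integral $\int_{-1/2}^{1/2}\min\{1,|Q'/Q|\}\,dx$ is continuous and positive, hence at least $c$. Further, $|Q'(x)/Q(x)|\le CrW(\psi+rx\omega)$, and $\min\{1,v\}\le v^b$. Together with (a), this gives
$$(F^{-s}r^{-b})(\psi)\le C\int_{|h|\le r(\psi)/2}(F^{-s}W^br^{-1})(\psi+h\omega)\,dh. \tag{17}$$

Choose $\delta\in(0,r_0)$ so small that $G'=G+[-\delta,\delta]\omega$ is disjoint from $\mathcal N(s,b)$. On $G\cap\{r\ge\delta\}$ we have $r^{-b}\le W^b/\delta$, so that part of the integral is finite. Now integrate (17) over $G\cap\{r<\delta\}$ and substitute $\psi'=\psi+h\omega$. By (a), $|h|\le r(\psi')$, so integration in $h$ cancels the factor $r^{-1}$. The result is at most $C\int_{G'}F^{-s}W^b\,d\mathrm{vol}<\infty$. ∎

**Proof of Theorem 10.** Choose $\psi^*$ with $\beta(\psi^*)=\lambda$, and in this proof let $f(t)=\mathrm{dist}(\psi_{h(t)},\psi^*)$. Then $\|\mathbf v(t,\hat\lambda)\|\le Cf$. Lemma 1 gives $\|e\|\le\zeta$, where $\dot\zeta=-\rho\zeta+C_1f$ and $\zeta(0)=D\|e(0)\|$. Also $\dot h+|\dot f|\le C_2\gamma\zeta$.

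Put $C_3=4C_1/\rho$ and let $\gamma<\min\{\gamma_0,\rho/(4C_2C_3)\}$. Wherever $\zeta\ge C_3f$, we have $\dot\zeta+C_3|\dot f|\le-\rho\zeta/2$. As in Lemma 7, either $h$ is bounded, or eventually $\zeta\le C_3f$ and $\dot h\le Cf^q$. For $q\ge p$ the function $\mathrm{dist}(\cdot,\psi^*)^{-q}$ is not integrable. Equidistribution, applied to its truncations, gives $h(T)=o(T)$ in the second case as well. Thus $\int_0^T\sigma(|\tilde y|)\,dt=o(T)$.

Both $e$ and $\dot e$ are bounded, so $\tilde y$ and $\dot{\tilde y}$ are Lipschitz. Fix $l\ge L_1$ and $\delta\in(0,1)$. For all $t$ outside a set of density zero, $|\tilde y|\le\delta$ on $[t-l,t+l]$. On such an interval $|\dot{\tilde y}|\le C\sqrt\delta$, and $(\hat\lambda,\hat\theta)$ varies by at most $Cl\delta$.

As in [1], put $\chi=\mathbf Ge_1$. Since $\mathbf{GB}=0$, equation (4) gives
$$\dot\chi=\boldsymbol\Lambda\chi+\mathbf G\tilde g(\cdot,\hat\lambda)+O(|\tilde y|),$$
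$$\dot{\tilde y}=\chi_1+\varphi^T(\cdot,\hat\lambda)\hat\theta-\varphi^T(\cdot,\lambda)\theta+\tilde g_1(\cdot,\hat\lambda)+O(|\tilde y|).$$
Freeze the estimates at time $t$ and solve the first equation from time $t-l$. Since $\boldsymbol\Lambda$ is Hurwitz,
$$|\eta(s,\hat\lambda(t),\hat\theta(t))|\le C\bigl(\sqrt\delta+l\delta+e^{-cl}\bigr)\qquad(t\le s\le t+L_1).$$
Take $l$ large and then $\delta$ small, and apply (14). ∎

**Proof of Theorem 11.** The noise adds a term of norm at most $C\Delta(1+\|e\|)$ to the right side of (4). For small $\Delta_0$, Lemma 1 and Gronwall's inequality show that $e$ is eventually bounded by a constant independent of the initial state. From then on (5) holds with $\Delta$ replaced by a fixed multiple of it, which we again call $\Delta$ and may assume to be at most $1/2$. Lemma 7 applies from that time, since the estimates in its proof are uniform in the initial time. Its part (i) forces $t_1<\infty$.

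Windows with $\max_Jf<\kappa\Delta$ contribute at most $\kappa\Delta$ to the mean of $f$. On every other window, Lemma 7(iii) gives
$$\int_Jf\,dt\le C\int_J(f+\Delta)^{1-q}\,\dot h\,dt.$$
If $h$ is bounded, there are only finitely many such windows. Otherwise use $T\ge c\int_{t_1}^T(f+\Delta)^{-q}\dot h\,dt$ from (ii), together with equidistribution. In both cases
$$\limsup_{T\to\infty}\frac1T\int_0^Tf\,dt\le\kappa\Delta+C\,\frac{I_{q-1}}{I_q},\qquad I_s=\int_{\mathbb T^p}(F+\Delta)^{-s}\,d\mathrm{vol}.$$

The monomial form in Section 5 gives the standard estimate $\mathrm{vol}\{F\le v\}\asymp v^{q_*}|\log v|^l$ for small $v$, with some integer $l\ge0$ [12, Chapter 7]. Summing over dyadic levels gives $I_s\asymp\Delta^{q_*-s}|\log\Delta|^l$ for $s>q_*$. Since $q-1>q_*$, the ratio $I_{q-1}/I_q$ is $O(\Delta)$.

The bound for $\tilde e$ follows from Lemma 7(ii). For the last assertion, note that $\bar e(t,\lambda)=0$, so $\|e\|\le\|\tilde e\|+C\|\hat\lambda-\lambda\|$. ∎
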